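\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Federated Learning under Dynamic Device Arrival and Departure:
A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Han, Hosseinalipour, Chiang, and Brinton stated a bound on the average squared gradient norm in nonconvex federated learning (FL) with a changing device set. Proofs of such bounds normally need a separate lemma on how far the local models drift. We give a short proof that needs no such lemma. Subtracting a fixed vector from each device's gradients leaves the server update unchanged, and the descent inequality then contains a term that cancels the unknown part of the drift. The stated bound requires a correction: we show that it is false whenever the number $e$ of local steps is at least $65$. Under the original assumptions and learning-rate condition, we prove it for every $e\ge2$ with its heterogeneity term multiplied by $e/18$. This factor is optimal up to a constant. The original bound follows, with its original constants, if $e\le18$, if the heterogeneity term is zero, or if no round increases the expected loss.
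\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), devices take several steps of stochastic gradient descent (SGD) on their own data, and a server averages the resulting models~\cite{mcmahan}. Chang \emph{et al.}~\cite{chang} study this process when devices arrive and depart, so that training splits into sessions with different objectives. Their Theorem~1 bounds the average squared gradient norm by four terms: (a) loss descent, (b) sampling noise, (c) noise accumulated over local steps, and (d) heterogeneity across devices.

The objective is fixed during each round, so the difficulty lies within a single round. Local gradients are evaluated at models that have drifted from the global model, and the drift in turn depends on those gradients. The usual proofs break this circle with a separate drift lemma.

\textbf{Illustrative Example:} Let two devices have the scalar losses $F(w)+w$ and $F(w)-w$. Near a stationary point of $F$, they move quickly in opposite directions while their average hardly moves. The usual descent inequality has a spare term that measures the movement of the \emph{average}, and this is too small to pay for the drift. Now subtract the constants $\pm1$ from the two gradients. The average does not change. The subtracted part moves each device along a known straight line, and what remains can be paid for \emph{device by device}. This suggests the following question.

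\smallskip
\noindent\textbf{Question: }\emph{Can the bound of~\cite{chang} be read directly from the descent inequality, with no separate drift lemma?}

\subsection*{Summary of Contributions}
\begin{itemize}
\item We answer the question positively for a corrected bound (Theorem~\ref{thm:main}). The proof splits one inner product and estimates two squares. It has no recursion or induction over local steps, and no inequality to solve for the drift. We keep the hypotheses of~\cite{chang} and its terms (a) and (b), remove term (c), and multiply term (d) by $e/18$, where $e$ is the number of local steps. This implies the original bound for $e\le18$, which includes the value $e=5$ used in the experiments of~\cite{chang}.
\item We show that the original bound cannot be proved as printed for all $e$. It is false for every $e\ge65$, and the multiplier of term (d) must grow linearly in $e$ (Proposition~\ref{prop:counter}). The Appendix, which the main proof does not use, shows that $65$ is the exact threshold for small learning rates.
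\end{itemize}

\section{Related Works}
Bounds of this type are well known for a fixed device set, and we claim no new convergence rate. The proofs that we know for heterogeneous devices pair a descent lemma with a drift lemma. Karimireddy \emph{et al.}~\cite{scaffold} obtain the drift lemma by unrolling a recursion over local steps. Wang \emph{et al.}~\cite{fednova}, whose result is the closest to ours, bound the summed drift in terms of itself, solve for it, and substitute the answer into the descent lemma. Analyses based on averaged virtual iterates use a corresponding lemma on the consensus error~\cite{stich,koloskova}. The two-part structure also appears in~\cite{chang} and in recent work under more general noise models~\cite{abc}. Several of these works additionally treat device sampling or prove a speedup in the number of devices. Neither is part of the theorem considered here.

The closest argument is that of Zhou and Cong~\cite{zhou}. When all devices have the same loss, they cancel the drift against the squared local gradients in the descent inequality. Haddadpour and Mahdavi~\cite{haddadpour} use a related cancellation under a multiplicative gradient-diversity condition. The compact analysis of Tyurin and Sivtsov~\cite{birch} also assumes a common loss. Our observation is that the cancellation of~\cite{zhou} works under general bounded dissimilarity once each local gradient is shifted by $\nabla F_k(\bm w)-\nabla F(\bm w)$. This shift is the gradient correction of DANE~\cite{dane}, which SCAFFOLD~\cite{scaffold} approximates. Those methods apply it in the algorithm, whereas we use it only in the proof.

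Our mini-batch variance calculation is classical~\cite{cochran}, and its combination with local data variability follows~\cite{psl,chang}. The counterexample combines two known constructions: devices with opposite linear terms~\cite{scaffold}, and a jump in curvature that biases the local iterates~\cite{woodworth,glasgow}.

\section{System Model and Theoretical Analysis}
Section~\ref{sec:model} recalls the setting of~\cite{chang}. Section~\ref{sec:analysis} states the original bound and proves the corrected one.

\subsection{System Model}\label{sec:model}
Training consists of sessions $s=1,\dots,S$, each with rounds $t=1,\dots,T$. Session $s$ has an arbitrary finite device set $\mathcal K^{(s)}$ and an arbitrary initial model $\bm w^{(s,1)}\in\mathbb R^M$. Device $k$ holds a dataset $\mathcal D_k^{(s)}$ of size $D_k^{(s)}$. For a sample loss $f$, define
\[
F_k^{(s)}(\bm w)=\frac1{D_k^{(s)}}\sum_{d\in\mathcal D_k^{(s)}}f(\bm w,d),\qquad
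p_k^{(s)}=\frac{D_k^{(s)}}{\sum_jD_j^{(s)}},\qquad
F^{(s)}=\sum_{k\in\mathcal K^{(s)}}p_k^{(s)}F_k^{(s)}.
\]
From now on we suppress the superscripts $(s)$ and $(s,t)$, and write $\bm w=\bm w^{(s,t)}$ and $\bm w^+=\bm w^{(s,t+1)}$.

As in the theorem of~\cite{chang}, all available devices participate and take the same number $e$ of local steps. With learning rate $\eta>0$ and mini-batches $\mathcal B_k^h$ of size $B_k$, one round is
\begin{equation}\label{eq:round}
\bm w_k^0=\bm w,\qquad
\bm w_k^{h+1}=\bm w_k^h-\frac{\eta}{B_k}\sum_{d\in\mathcal B_k^h}\nabla f(\bm w_k^h,d)\quad(0\le h<e),\qquad
\bm w^+=\sum_kp_k\bm w_k^e .
\end{equation}
The parameters $e,\eta,B_k$, and the constants $\Theta,\Lambda$ below, may differ between rounds.

\subsection{Theoretical Analysis}\label{sec:analysis}
We use the five assumptions of~\cite{chang}. The norm $\|\cdot\|$ is Euclidean.

\begin{assumption}[Smoothness]\label{as:smooth}
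Every $\nabla F_k$ is $\beta$-Lipschitz on $\mathbb R^M$. Hence so is $\nabla F$.
\end{assumption}

\begin{assumption}[Bounded Dissimilarity]\label{as:dis}
There are $\zeta_1\ge1$ and $\zeta_2\ge0$ such that
$\sum_ka_k\|\nabla F_k\|^2\le\zeta_1\|\sum_ka_k\nabla F_k\|^2+\zeta_2$
on $\mathbb R^M$, for every session and every probability vector $(a_k)$.
\end{assumption}

\begin{assumption}[Bounded Iterates]\label{as:iter}
All local and global iterates lie in a compact set $\mathcal W$.
\end{assumption}

\begin{assumption}[Local Data Variability]\label{as:var}
If two samples $d,d'$ of one device have feature vectors $\bm x,\bm x'$, then
$\|\nabla f(\cdot,d)-\nabla f(\cdot,d')\|\le\Theta\|\bm x-\bm x'\|$ on $\mathcal W$.
\end{assumption}

\begin{assumption}[Mini-Batch Sampling]\label{as:batch}
We have $D_k\ge2$ and $1\le B_k\le D_k$. Each mini-batch is a fresh draw: given the past, $\mathcal B_k^h$ is a uniformly random subset of $\mathcal D_k$ of size $B_k$.
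\end{assumption}

Let $\widetilde\sigma_k^2$ be the sum of the squared distances from the feature vectors of device $k$ to their mean, and put
\[
v_k=\frac{\Theta^2\widetilde\sigma_k^2\,(D_k-B_k)}{B_kD_k^2},\qquad
u=\beta\eta e,\qquad \delta=\beta^2\eta^2e(e-1).
\]
The learning-rate condition of~\cite{chang} is that, for $e\ge2$ and some $\Lambda\in(0,1)$,
\begin{equation}\label{eq:rate}
\eta\le\frac{\sqrt\Lambda}{2\beta\sqrt{(\zeta_1+\Lambda)e(e-1)}},
\qquad\text{that is,}\qquad 4\delta(\zeta_1+\Lambda)\le\Lambda .
\end{equation}
For each round, let $\mathsf g=\E\|\nabla F(\bm w)\|^2$ and
\[
\mathsf a=\frac{2\,\E[F(\bm w)-F(\bm w^+)]}{\eta(1-\Lambda)},\qquad
\mathsf b=\frac{4u\sum_kv_k}{1-\Lambda},\qquad
\mathsf c=\frac{4\beta^2\eta^2(e-1)\sum_kp_kv_k}{1-\Lambda},\qquad
\mathsf d=\frac{8\delta\zeta_2}{1-\Lambda}.
\]
Here expectations are conditional on the initial model of the session. Only $\mathsf a$ can be negative. In this notation, \cite[Theorem~1]{chang} asserts that the five assumptions and~\eqref{eq:rate} imply
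\begin{equation}\label{eq:original}
\frac1{ST}\sum_{s,t}\mathsf g\le\frac1{ST}\sum_{s,t}(\mathsf a+\mathsf b+\mathsf c+\mathsf d).
\end{equation}

\begin{theorem}[Corrected Bound on the Gradient Norm]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:batch} hold, and suppose that every round has $e\ge2$ and satisfies~\eqref{eq:rate}. Then in every round
\begin{equation}\label{eq:main}
e\,\mathsf g\le\mathsf a+\mathsf b+\frac e{18}\,\mathsf d .
\end{equation}
Consequently, whatever the arrivals, departures, and session initializations,
\begin{equation}\label{eq:average}
\frac1{ST}\sum_{s,t}\mathsf g\le\frac1{ST}\sum_{s,t}\Big(\mathsf a+\mathsf b+\frac e{18}\,\mathsf d\Big)
\qquad\text{and}\qquad
\frac1{ST}\sum_{s,t}\mathsf g\le\frac1{ST}\sum_{s,t}\Big(\frac{\mathsf a+\mathsf b}e+\frac{\mathsf d}{18}\Big).
\end{equation}
In particular, \eqref{eq:original} holds if each round has $e\le18$, or $\zeta_2=0$, or $\mathsf a\ge0$. It also holds if $e$ is the same in all rounds and $\sum_{s,t}\mathsf a\ge0$.
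\end{theorem}

\begin{proof}
Fix a round and condition on everything before it. Write $\bm G=\nabla F(\bm w)$ and $\Delta=F(\bm w)-\E F(\bm w^+)$. Condition~\eqref{eq:rate}, together with $u^2\le2\delta$ and $\delta/u=\beta\eta(e-1)\le\sqrt\delta$, gives
\begin{equation}\label{eq:small}
\delta\zeta_1\le\tfrac14\Lambda,\qquad \delta\le\tfrac18,\qquad u\le\tfrac12,\qquad \delta\le\tfrac38u .
\end{equation}

\textit{Step 1. Sampling Noise:}
At a local iterate of device $k$, let $\bm q_1,\dots,\bm q_{D_k}$ be the sample gradients minus their mean. Then $\sum_{i\ne j}\langle\bm q_i,\bm q_j\rangle=-\sum_i\|\bm q_i\|^2$, and Assumptions~\ref{as:iter} and~\ref{as:var} give
\[
\sum_i\|\bm q_i\|^2=\frac1{2D_k}\sum_{i,j}\|\bm q_i-\bm q_j\|^2
\le\frac{\Theta^2}{2D_k}\sum_{i,j}\|\bm x_i-\bm x_j\|^2=\Theta^2\widetilde\sigma_k^2 .
\]
By Assumption~\ref{as:batch}, the error of the mini-batch gradient has conditional mean zero and conditional second moment
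\begin{equation}\label{eq:noise}
\frac1{B_k^2}\Big(\frac{B_k}{D_k}-\frac{B_k(B_k-1)}{D_k(D_k-1)}\Big)\sum_i\|\bm q_i\|^2
=\frac{D_k-B_k}{B_kD_k(D_k-1)}\sum_i\|\bm q_i\|^2\le2v_k .
\end{equation}

\textit{Step 2. Shifted Descent Inequality:}
Choose a device $\kappa$ with probabilities $(p_k)$, independently of the mini-batches. Let $\bm\xi_h$ be its mini-batch error at step $h$, and set
\[
\bm z=\nabla F_\kappa(\bm w)-\bm G,\qquad
\bm y_h=\nabla F_\kappa(\bm w_\kappa^h)-\bm z,\qquad
\bm P_h=\sum_{j<h}\bm y_j,\qquad
\bm N_h=\sum_{j<h}\bm\xi_j .
\]
Let $\E_\kappa$ average over $\kappa$ alone. Since $\E_\kappa\bm z=\bm0$, the update~\eqref{eq:round} reads
\begin{equation}\label{eq:path}
\bm w-\bm w_\kappa^h=\eta(\bm P_h+h\bm z+\bm N_h),\qquad
\bm w-\bm w^+=\eta\,\E_\kappa[\bm P_e+\bm N_e].
\end{equation}
Put $Y=\sum_{h<e}\E\|\bm y_h\|^2$. Insert the second identity into the smoothness inequality $F(\bm w)-F(\bm w^+)\ge\langle\bm G,\bm w-\bm w^+\rangle-\frac\beta2\|\bm w-\bm w^+\|^2$. Jensen's inequality and $\E\bm N_e=\bm0$ yield
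\begin{align}
\frac{2\Delta}\eta
&\ge2\sum_{h<e}\E\langle\bm G,\bm y_h\rangle-\beta\eta\,\E\|\bm P_e+\bm N_e\|^2\label{eq:descent}\\
&=e\|\bm G\|^2+Y-\underbrace{\sum_{h<e}\E\|\bm y_h-\bm G\|^2}_{\text{(I)}}
-\underbrace{\beta\eta\,\E\|\bm P_e+\bm N_e\|^2}_{\text{(II)}}.\label{eq:split}
\end{align}

\textit{Step 3. Cancellation of $Y$:}
Put $\sigma^2=2\sum_kp_kv_k$. The error $\bm\xi_h$ has mean zero given $\kappa$ and the earlier mini-batches of that device. It is therefore orthogonal in $L^2$ to $\bm z$, to $\bm y_0,\dots,\bm y_h$, and to the earlier errors. By~\eqref{eq:noise} and the Cauchy--Schwarz inequality, respectively,
\[
\E\|\bm N_h\|^2\le h\sigma^2,\qquad \E\|\bm P_h\|^2\le hY\qquad(h\le e).
\]
For (I), smoothness gives $\|\bm y_h-\bm G\|=\|\nabla F_\kappa(\bm w_\kappa^h)-\nabla F_\kappa(\bm w)\|\le\beta\eta\|\bm P_h+(h\bm z+\bm N_h)\|$. Apply $\|\bm a+\bm b\|^2\le4\|\bm a\|^2+\frac43\|\bm b\|^2$ and sum over $h$:
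\[
\text{(I)}\le\beta^2\eta^2\sum_{h<e}\Big(4hY+\tfrac43h\sigma^2+\tfrac43h^2\E\|\bm z\|^2\Big)
\le2\delta Y+\tfrac23\delta\sigma^2+\tfrac49e\delta\,\E\|\bm z\|^2 .
\]
For (II), orthogonality gives $\E\langle\bm P_e,\bm N_e\rangle=\sum_{h<e}\E\langle\bm y_h,\bm N_h\rangle$. Expand the square and apply $2\beta\eta\langle\bm y_h,\bm N_h\rangle\le\frac14\|\bm y_h\|^2+4\beta^2\eta^2\|\bm N_h\|^2$:
\[
\text{(II)}\le uY+\big(\tfrac14Y+2\delta\sigma^2\big)+u\sigma^2 .
\]
By~\eqref{eq:small}, the coefficients of $Y$ in these two bounds add up to $2\delta+u+\frac14\le1$, and those of $\sigma^2$ add up to $u+\frac83\delta\le2u$. Thus $Y$ drops out of~\eqref{eq:split}, leaving
\[
e\|\bm G\|^2\le\frac{2\Delta}\eta+2u\sigma^2+\tfrac49e\delta\,\E\|\bm z\|^2 .
\]
Assumption~\ref{as:dis} gives $\E\|\bm z\|^2\le\E\|\nabla F_\kappa(\bm w)\|^2\le\zeta_1\|\bm G\|^2+\zeta_2$. Since $\frac49\delta\zeta_1\le\Lambda$ and $p_k\le1$, we obtain
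\[
e(1-\Lambda)\|\bm G\|^2\le\frac{2\Delta}\eta+4u\sum_kv_k+\frac e{18}\cdot8\delta\zeta_2 .
\]
Dividing by $1-\Lambda$ and taking expectations proves~\eqref{eq:main}. The other assertions follow by using $\mathsf g\le e\,\mathsf g$ or dividing by $e$, and then summing over rounds.
\end{proof}

The proof never estimates $Y$, the one quantity that records where the local models go. The shift is what makes this possible at no loss in order. Without it, Jensen's inequality in~\eqref{eq:descent} would count the spread of the initial local gradients in (II), and the heterogeneity error would be of first order in $\eta$ instead of second order.

\begin{remark}[One Local Step]
If $e=1$, then $\bm y_0=\bm G$, and~\eqref{eq:descent} gives $2\Delta/\eta\ge(2-\beta\eta)\|\bm G\|^2-\beta\eta\sigma^2$. For $\eta\le1/\beta$ this yields $\|\bm G\|^2\le2\Delta/\eta+2\beta\eta\sum_kv_k$, which implies the single-step bound of \cite[Remark~2]{chang}. The condition $\eta\le1/\beta$ is not stated there, but it is needed. For $F(w)=\beta w^2/2$ and full batches, $2\Delta/\eta=(2-\beta\eta)\|\bm G\|^2$.
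\end{remark}

\textbf{Design Implications:} The bound is used in~\cite{chang} to motivate a good initial model for each session. That conclusion holds for every $e$. If $\eta,e,\Lambda$ are constant during session $s$, the descent terms in the second bound of~\eqref{eq:average} telescope:
\[
\sum_{t=1}^T\frac{\mathsf a}e\le\frac{2\big(F^{(s)}(\bm w^{(s,1)})-\inf F^{(s)}\big)}{\eta e(1-\Lambda)} .
\]
The initialization gap thus enters with a coefficient $e$ times smaller than the one suggested by~\eqref{eq:original}.

\section{Necessity of the Correction}
A round can increase the global loss. The example from the introduction shows that the increase can exceed what $\mathsf d$ allows.

\begin{proposition}[Counterexample]\label{prop:counter}
Fix $e\ge2$, $S,T\ge1$, and $\Lambda\in(0,1)$. For every sufficiently small $\eta>0$ there is an instance with two devices and $M=1$ that satisfies Assumptions~\ref{as:smooth}--\ref{as:batch} and~\eqref{eq:rate}, and in which every round has
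\[
\mathsf g>\mathsf a+\mathsf b+\mathsf c+\frac{e-1}{64}\,\mathsf d .
\]
In particular, \eqref{eq:original} is false for every $e\ge65$.
\end{proposition}

\begin{proof}
Let $\gamma=(e-1)\eta/4$, and define $F$ by
\[
F(0)=0,\qquad F'(w)=\gamma+\max\{-|w|,\,w-2\}.
\]
This function is $1$-smooth and attains its minimum, and $F'(w)=\gamma-|w|$ for $w\le1$. A sample with feature $x$ has loss $F(w)+xw$. In every session, device $+$ holds the features $\frac12,\frac32$, device $-$ holds $-\frac12,-\frac32$, both use full batches, and the initial model is $0$. The local losses are $F(w)\pm w$, and the global loss is $F$.

The assumptions hold with $\beta=\Theta=\zeta_1=\zeta_2=1$. Indeed, Assumption~\ref{as:dis} says that a variable with values $\pm1$ has variance at most $1$, and Assumption~\ref{as:iter} holds because there are finitely many iterates. Condition~\eqref{eq:rate} holds for small $\eta$. We have $\mathsf b=\mathsf c=0$ and $(1-\Lambda)\mathsf d=8\delta$.

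Let the constants in $O(\cdot)$ depend only on $e$ and $T$. Suppose a round starts at $w=O(\eta^2)$. The local gradients are $\pm1+O(\eta)$, so $w_\pm^h=\mp h\eta+O(\eta^2)$. Hence $F'(w_\pm^h)=\gamma-h\eta+O(\eta^2)$ for \emph{both} devices. The terms $\pm1$ cancel at the server, and
\[
w^+-w=-\eta\sum_{h<e}(\gamma-h\eta)+O(\eta^3)=\frac\delta4+O(\eta^3).
\]
Thus $w^+=O(\eta^2)$, and the calculation applies to all $T$ rounds of the session. Between $w$ and $w^+$ we have $F'=\gamma+O(\eta^2)$. Therefore
\[
(1-\Lambda)\mathsf a=-\frac2\eta\cdot\gamma\cdot\frac\delta4+O(\eta^3)=-\frac{e-1}{64}\cdot8\delta+O(\eta^3).
\]
It follows that $(1-\Lambda)\big(\mathsf a+\frac{e-1}{64}\mathsf d\big)=O(\eta^3)$, whereas $\mathsf g=(e-1)^2\eta^2/16+O(\eta^3)$.
\end{proof}

For a numerical instance, take $S=T=1$, $e=100$, $\eta=10^{-3}$, and $\Lambda=\frac12$. The final local models are $-(1+\gamma)(1-(1-\eta)^e)$ and $(1-\gamma)((1+\eta)^e-1)$, so $w^+\approx0.002475$. Then $\mathsf a\approx-0.233$ and $\mathsf d=0.1584$, and the right side of~\eqref{eq:original} is negative.

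\begin{remark}[Source of the Missing Factor]
For full batches, the drift estimate in \cite[Appendix~B]{chang} reads
$\sum_{h<e}\|\bm w_k^h-\bm w\|^2\le2\eta^2e(e-1)\|\nabla F_k(\bm w)\|^2$.
If $\nabla F_k$ is a nonzero constant along the local path, the left side equals $\frac16\eta^2e(e-1)(2e-1)\|\nabla F_k(\bm w)\|^2$. The estimate therefore fails for $e\ge7$, by a factor of order $e$.
\end{remark}

\section{Conclusion}
Shifting the local gradients lets the descent inequality pay for the drift directly. This gives a short proof of the bound of~\cite{chang}, under its original hypotheses, with the heterogeneity term multiplied by $e/18$. A factor of that order is necessary. The bound as printed is true for $2\le e\le18$ and false for $e\ge65$. For $19\le e\le64$, it holds in the cases listed in Theorem~\ref{thm:main} and, by the Appendix, for small learning rates. We do not decide whether it holds in that range for every learning rate allowed by~\eqref{eq:rate}.

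\appendices
\section{The Exact Threshold for Small Learning Rates}

\begin{proposition}[Up to 64 Local Steps]
Fix $2\le e\le64$ and $\Lambda\in(0,1)$. There is $\alpha_0>0$, depending only on $e$ and $\Lambda$, with the following property. Under the hypotheses of Theorem~\ref{thm:main}, every round with these parameters and with $\beta\eta\le\alpha_0$ satisfies $\mathsf g\le\mathsf a+\mathsf b+\mathsf d$.
\end{proposition}

\begin{proof}
Keep the notation and conditioning of the proof of Theorem~\ref{thm:main}. Write $|\bm X|=(\E\|\bm X\|^2)^{1/2}$, and put
\[
\alpha=\beta\eta,\qquad n=\tfrac12e(e-1),\qquad \gamma=\|\bm G\|,\qquad
r=\alpha|\nabla F_\kappa(\bm w)|,\qquad m=\gamma+r+\sqrt\alpha\,\sigma .
\]
The constants in $O(\cdot)$ depend only on $e$. Smoothness and~\eqref{eq:path} give
\[
|\bm y_h-\bm G|\le hr+\alpha\sqrt h\,\sigma+\alpha\sum_{j<h}|\bm y_j-\bm G| .
\]
By induction, $|\bm y_h-\bm G|\le hr+O(\sqrt\alpha\,m)$, and hence $|\bm P_e|=O(m)$. Inequality~\eqref{eq:descent} now gives
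\[
\frac{2\Delta}\eta\ge2e\gamma^2-2n\gamma r-e\alpha\sigma^2-O(\sqrt\alpha\,m^2).
\]
Since $u=e\alpha$, this can be written as
\[
\frac{2\Delta}\eta+2u\sigma^2+16nr^2-(1+\Lambda)\gamma^2
\ge\Big[(2e-1-\Lambda)\gamma^2-2n\gamma r+16nr^2+e\alpha\sigma^2\Big]-O(\sqrt\alpha\,m^2).
\]
For $e\le64$ we have $n\le32(e-1)<16(2e-1-\Lambda)$, so the bracket is a positive definite quadratic form in $(\gamma,r,\sqrt\alpha\,\sigma)$. Its coefficients depend only on $e$ and $\Lambda$. The right side is therefore nonnegative once $\alpha\le\alpha_0(e,\Lambda)$. Finally, Assumption~\ref{as:dis} and~\eqref{eq:small} give
\[
16nr^2\le8\delta(\zeta_1\gamma^2+\zeta_2)\le2\Lambda\gamma^2+8\delta\zeta_2 .
\]
Hence $(1-\Lambda)\gamma^2\le2\Delta/\eta+4u\sum_kv_k+8\delta\zeta_2$. Divide by $1-\Lambda$ and take expectations.
\end{proof}

\end{document}
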